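# How Many Matrices Does a Memory-Free Bayesian Inference Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çakmak and Opper proposed to replace the time-dependent matrices of vector approximate message passing (VAMP) by one fixed matrix. We determine the statistical price of this simplification for Gaussian latent variable models with rotation invariant covariance and data-model matching. Our results concern the thermodynamic limit of memory-free iterations, which alternate trace-free functions of the covariance with divergence-free nonlinearities.

For log-concave likelihoods with nonzero VAMP error, one matrix reaches that error if the nonlinearity may vary in time. If the limiting spectrum consists of an atom at zero and $n$ other points, matching VAMP for all likelihoods takes exactly $n$ matrices. No finite number suffices for singular Wishart spectra.

We then measure the loss in labels, in the worst case over all likelihoods and all spectra with a suitably defined condition number at most $\kappa$. The best single matrix needs exactly $(\kappa+1)^2/(4\kappa)$ times as many labels as VAMP. For $k$ matrices the factor is of order $\kappa^{1/k}$, and we also determine how fast it tends to one. The lower bounds on labels come from low-rank perceptrons with a threshold and label noise.

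## 1. Introduction

The adaptive TAP approach [2] extends mean field inference to models with dependent couplings. For rotation invariant couplings, its algorithmic counterparts are orthogonal and vector approximate message passing [3, 4], which we both call VAMP. Their dynamics is described rigorously by a scalar recursion [4, 5, 6]. At each step, VAMP applies a new matrix, adapted to the accuracy reached so far.

Çakmak and Opper [1] observed that, under data-model matching, the replica equations give the final matrix in advance. They used it at every step, and derived the single-node process and a local convergence rate $\mu_\rho$ by dynamical functional theory. They traced the simplicity of this process to a *memory-free* construction: the matrices have zero trace and the nonlinearities have zero mean derivative. A matrix that is right at the end of the iteration may, however, be poor on the way there. This raises the question of what is lost by fixing it, and whether a better matrix, or a few matrices, would repair the loss.

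Earlier work does not answer this question. Ma and Ping [3] compared particular fixed filters with the adapted one, and showed that the latter is optimal at each step. Storing past messages does not improve the Bayes-optimal iteration [7, 8]. Optimality results for larger classes of iterations appear in [9, 10], and memory AMP [11] reaches the VAMP fixed point through matrix polynomials of growing degree. We know of no previous lower bound over all choices of a given number of matrices.

We give three answers for memory-free iterations with time-dependent nonlinearities, run for any number of steps that stays fixed as the system grows.

1. For log-concave likelihoods with nonzero VAMP error, the matrix of [1] loses nothing.
2. For spectra with an atom at zero, we find the exact number of matrices needed to match VAMP for every likelihood.
3. We compute the worst-case price of $k$ matrices in labels, exactly for $k=1$ and up to absolute constants for all $k$.

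The main new step is the construction of *scalar* likelihoods whose transfer curves follow that of the matrix. Curve matching itself is a design principle from coding theory [12]. Our constructions draw on the oscillating estimation error of Cantor-like laws [13] and on the all-or-nothing behaviour of rare signals [14]. The upper bounds adapt a concavity argument of Toscani [15] and the use of Zolotarev functions in rational Krylov methods [16].

Sections 2 and 3 introduce the model and the algorithms. Section 4 finds the best iteration for given matrices. Section 5 states the main results, Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

## 2. The model

Let $\boldsymbol K=\boldsymbol O^\top\mathrm{diag}(\boldsymbol d)\boldsymbol O$, where $\boldsymbol O$ is an $N\times N$ Haar orthogonal matrix. The eigenvalues $d_i\ge0$ are deterministic and uniformly bounded. Their empirical distribution converges to a law $\mathrm P$ that is not a point mass. We write
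$$\tau(a)=\int a(x)\,\mathrm{dP}(x),\qquad q=\tau(x),\qquad H=\{a\in L^2(\mathrm P):\tau(a)=0\}.$$

The teacher draws $\boldsymbol\theta\sim N(\boldsymbol 0,\boldsymbol K)$ and then independent labels $y_i\sim p(\cdot|\theta_i)$. Labels take values in a Euclidean space and satisfy $\mathbb E[|y|^4\mid\theta]\le \mathrm{const}\,(1+\theta^4)$. The student knows $\boldsymbol K$, $p$ and $\boldsymbol y$, and estimates $\boldsymbol\theta$.

## 3. Memory-free iterations

We consider the iterations
$$\boldsymbol\gamma(t)=f_t(\boldsymbol\rho(0),\dots,\boldsymbol\rho(t-1),\boldsymbol y),\qquad \boldsymbol\rho(t)=a_t(\boldsymbol K)\boldsymbol\gamma(t),\qquad 1\le t\le T,\tag{1}$$
with output $\hat{\boldsymbol\theta}=f_{T+1}(\boldsymbol\rho(0),\dots,\boldsymbol\rho(T),\boldsymbol y)$. The $f_t$ are Lipschitz and act node by node, and the $a_t$ are continuous. Neither these functions nor $T$ depend on $N$. The vector $\boldsymbol\rho(0)$ has i.i.d. entries of finite variance and is independent of the model.

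The iteration is *memory-free* if
$$\tau(a_t)=0,\qquad \mathbb E[\gamma(t)\phi(s)]=0\quad(1\le s<t).\tag{2}$$
The expectation refers to the process of Proposition 1 up to time $t-1$, so the definition is recursive. By Gaussian integration by parts, the second condition holds when the mean derivatives of $f_t$ in the past fields vanish.

**Proposition 1.** *Under (2), the empirical law of $(\theta_i,y_i,\rho_i(0),\dots,\rho_i(T))$ converges in probability, in Wasserstein-2 distance. In the limit $\theta\sim N(0,q)$, $y\sim p(\cdot|\theta)$, and $\rho(t)=b_t\theta+\phi(t)$ for $t\ge1$, with constants $b_t$. The process $\phi$ is centered Gaussian and independent of $(\theta,y,\rho(0))$. Write $\gamma(t)=\beta_t\theta+h(t)$ with $\mathbb E[\theta h(t)]=0$. Then, for all real $c_1,\dots,c_T$,*
$$\mathbb E\Big(\theta-\sum_sc_s\rho(s)\Big)^2=\int\Big[x\Big(1-\sum_sc_s\beta_sa_s(x)\Big)^2+\mathbb E\Big(\sum_sc_sa_s(x)h(s)\Big)^2\Big]\mathrm{dP}(x).\tag{3}$$

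This is a form of the known state evolution [4, 5, 6].

The iteration *uses $k$ matrices* if there are at most $k$ distinct functions among the $a_t$. It is *without storage* if each $f_t$ depends only on $\rho(t-1)$ and $y$. Iterations without storage correspond to the construction in Appendix A.2 of [1]. The algorithm of [1] has this form with $k=1$, once its empirical normalization is replaced by its limit.

The *error* of an iteration is $\lim_N N^{-1}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2$. Let $\mathcal E_k(\mathrm P,p)$ be the infimum of the error over all memory-free iterations with $k$ matrices and any $T$. The matrices may be chosen with knowledge of both $\mathrm P$ and $p$. Let $\mathcal E_k^\circ\ge\mathcal E_k$ be the same infimum without storage.

## 4. The optimal iteration for given matrices

For $0<v\le q$, let $\theta=\omega+\sqrt v\,G$, with independent $\omega\sim N(0,q-v)$ and $G\sim N(0,1)$. Define
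$$\chi(v)=\mathbb E\,\mathrm{Var}(\theta\mid\omega,y),\qquad J(v)=\frac{v-\chi(v)}{v^2},\qquad U(v)=\frac1{J(v)}-v\in[0,\infty].\tag{4}$$
Here $J$ is the mean Fisher information of $y$ about $\omega$. The functions $\chi$ and $U$ are continuous and nondecreasing, and we extend them to $v=0$ by continuity.

For a set $V\subset H$ that is closed under scalar multiplication, put
$$W_V(u)=\inf_{a\in V}\tau\big(x(1-a)^2+ua^2\big),\qquad W_V(\infty)=q.\tag{5}$$
The map $\Psi_V=W_V\circ U$ is continuous and nondecreasing on $[0,q]$. Its iterates $\Psi_V^t(q)$ decrease to a limit $v_V$.

For $V=H$ and $0<u<\infty$, set $g(u)=\tau(1/(x+u))$ and $a^u=1-1/(g(u)(x+u))$. Completing the square gives, for $a\in H$,
$$\tau\big(x(1-a)^2+ua^2\big)=W_H(u)+\tau\big((x+u)(a-a^u)^2\big),\qquad W_H(u)=\frac1{g(u)}-u.\tag{6}$$
In the variables $\nu=1/v$ and $\lambda=1/u$ of [1], the map $\Psi_H$ is the state evolution of VAMP from an uninformative start. We call $\mathcal E_{\rm VAMP}=\chi(v_H)$ the VAMP error.

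**Theorem 1.** *We have $\mathcal E_k=\inf_V\chi(v_V)$, where $V$ ranges over subspaces of $H$ of dimension at most $k$. The same formula gives $\mathcal E_k^\circ$ if $V$ ranges over unions of at most $k$ lines through the origin. Moreover, $\inf_k\mathcal E_k=\inf_k\mathcal E_k^\circ=\mathcal E_{\rm VAMP}$.*

All our lower bounds use the following consequence of monotonicity:
$$\Psi_V(w)\ge w\quad\Longrightarrow\quad v_V\ge w.\tag{7}$$

## 5. The results

### 5.1. Log-concave likelihoods

Assume $v_H<q$ and $\chi:=\chi(v_H)>0$. (If $v_H=q$, no matrix is needed.) Put $\nu=1/v_H$ and $\lambda=1/U(v_H)$. The matrix and the rate of [1] are given by
$$A(x)=\frac{x}{\chi(1+\lambda x)}-1,\qquad \mu_\rho=\frac{\tau(A^2)}{\chi^2}\big(\mathbb E[m'^2]-\chi^2\big),\tag{8}$$
where $m'=\mathrm{Var}(\theta\mid\omega,y)$ at $v=v_H$.

**Theorem 2.** *Suppose in addition that the likelihood has a density that is log-concave in $\theta$ for every $y$. Then $\mu_\rho<1$, and for $V=\mathbb RA$,*
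$$0\le\Psi_V^t(q)-v_H\le\mu_\rho^t\,(q-v_H)\qquad\text{for all }t\ge1.$$
*In particular, $\mathcal E_1^\circ=\mathcal E_{\rm VAMP}$.*

Here the scalar nonlinearity is retuned at each step. We make no claim about the version in [1], in which $\nu$ is also frozen.

### 5.2. The number of matrices needed to match VAMP

**Theorem 3.** *Let $\mathrm P(\{0\})>0$, and let $n\le\infty$ be the number of nonzero points in the support of $\mathrm P$.*

*(a) If $k\ge n$, then $\mathcal E_k=\mathcal E_{\rm VAMP}$ for every likelihood.*

*(b) If $k<n$, there is a likelihood with $\mathcal E_{\rm VAMP}=0$ and $\mathcal E_k>0$.*

The likelihood in (b) consists of bounded additive noise whose type is known at each node.

### 5.3. The price in labels

For $C\ge1$, let $p^{(C)}$ be the likelihood that keeps a label with probability $1/C$ and otherwise reports an erasure. Define the *reduced condition number*
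$$\kappa(\mathrm P)=\sup_{a\in H\setminus\{0\}}\frac{\tau(xa^2)}{\tau(a^2)}\Big/\inf_{a\in H\setminus\{0\}}\frac{\tau(xa^2)}{\tau(a^2)}.$$
Suppose the nonzero spectrum lies in $[d_-,d_+]$, and let $\alpha=1-\mathrm P(\{0\})$ be the rank fraction. If $\alpha=1$, then $\kappa(\mathrm P)\le d_+/d_-$. If $\alpha<1$, Cauchy–Schwarz gives $(1-\alpha)\tau(a^2)\le\tau(a^21_{x>0})$ on $H$, so
$$\kappa(\mathrm P)\le\frac{d_+}{(1-\alpha)d_-}.\tag{9}$$

Let $C_k(\kappa)$ be the infimum of all $C\ge1$ such that
$$\mathcal E_k(\mathrm P,p)\le\mathcal E_{\rm VAMP}(\mathrm P,p^{(C)})\quad\text{for all }p\text{ and all }\mathrm P\text{ with }\kappa(\mathrm P)\le\kappa.$$
This is the worst-case factor in the number of labels that $k$ matrices need in order to do as well as VAMP. Define $C_k^\circ(\kappa)\ge C_k(\kappa)$ in the same way from $\mathcal E_k^\circ$.

**Theorem 4.** *Let $\kappa>1$.*

*(a) For one matrix,*
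$$C_1(\kappa)=C_1^\circ(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.$$

*(b) For every $k\ge1$,*
$$10^{-4}\kappa^{1/k}\le C_k(\kappa)\le C_k^\circ(\kappa)\le1+\kappa^{1/k}.$$

*(c) Let $k_0=\lceil\log_2\kappa\rceil$. Then*
$$2\exp\Big(-\frac{2\pi^2k}{\ln\kappa}\Big)\le C_k(\kappa)-1\le32\exp\Big(-\frac{2\pi^2(k-k_0)}{\ln(16\kappa)}\Big).$$
*The lower bound holds for all $k\ge1$, and the upper bound for $k\ge k_0$.*

*(d) There are absolute constants $c_1,c_2>0$ such that, for $\kappa\ge3$ and $k\ge c_2\ln\kappa$,*
$$c_1\Big(\frac{\ln\kappa}k\Big)^2\le C_k^\circ(\kappa)-1\le c_2\Big(\frac{\ln\kappa}k\Big)^2.$$

The value in (a) is the Kantorovich constant. By (c) and (d), as $\kappa\to\infty$ and $\delta\to0$, a label factor of $1+\delta$ requires
$$(1+o(1))\frac{\ln\kappa\,\ln(1/\delta)}{2\pi^2}$$
matrices with storage, and on the order of $\delta^{-1/2}\ln\kappa$ matrices without storage.

## 6. Examples

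The simulations of [1] use the probit likelihood and two spectra of rank fraction $1/2$. The probit likelihood is log-concave, so Theorem 2 applies to both. For other likelihoods the two spectra behave differently.

* **(i) Wishart covariance.** Here $n=\infty$. For every $k$ there is a likelihood for which the VAMP error is zero, while the error of all memory-free iterations with $k$ matrices is bounded away from zero.
* **(ii) Projection covariance**, taken here with Haar eigenvectors. Here $n=1$, and one matrix matches VAMP for every likelihood.

The lower bounds of Theorem 4 use a perceptron with threshold $L$. Its output is $1$ when $\theta>L$. Otherwise it is $1$ with a small false-positive probability, which varies between nodes and is known to the student. The threshold is large and the rank fraction is correspondingly small. In such models, the matrix suggested by the final fixed point can be almost useless.

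**Corollary 5.** *For every $\kappa>1$ and $\eta>0$, there is a model with $q=1$, $\kappa(\mathrm P)\le\kappa$ and $\mathcal E_{\rm VAMP}\le\eta$ in which every memory-free iteration that uses only the matrix (8) has error at least $1-\eta$.*

## 7. Summary and Outlook

Among memory-free iterations with time-dependent nonlinearities, the fixed matrix of Çakmak and Opper costs nothing in the log-concave setting of Theorem 2. Over all likelihoods, even the best single matrix costs the Kantorovich factor in labels. Further matrices reduce the excess polynomially fast without storage, and exponentially fast with it.

These bounds count matrices, not running time. They do not cover iterations with nonvanishing response functions, which can build new spectral functions from repeated products with one matrix. Theorem 4 is a worst-case statement whose examples have small rank fraction. For a prescribed spectrum such as the Wishart law, Theorem 3 shows that there is a loss, but its exact size remains open. So does the exact value of $C_k$ for $k\ge2$.

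## Appendix A. Derivation of the single-node process

We use the conditioning method of [4, 5]. Write $\boldsymbol\theta=\boldsymbol O^\top\tilde{\boldsymbol\theta}$ with $\tilde\theta_i=\sqrt{d_i}\,G_i$, where the $G_i$ are independent standard Gaussians. The vector $\boldsymbol\theta$ is rotation invariant and $\|\boldsymbol\theta\|^2/N\to q$. Hence any two of its coordinates converge in total variation to independent $N(0,q)$ variables. Chebyshev's inequality and the fourth-moment assumption give the claim for $T=0$.

Condition on $\tilde{\boldsymbol\theta},\boldsymbol\theta,\boldsymbol y,\boldsymbol\rho(0)$, and put $\boldsymbol h(t)=\boldsymbol\gamma(t)-\beta_t\boldsymbol\theta$. Step $t$ consists of
$$\tilde{\boldsymbol h}(t)=\boldsymbol O\boldsymbol h(t),\qquad \tilde\rho_i(t)=a_t(d_i)\big(\beta_t\tilde\theta_i+\tilde h_i(t)\big),\qquad\boldsymbol\rho(t)=\boldsymbol O^\top\tilde{\boldsymbol\rho}(t).$$

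Given the past, $\boldsymbol O$ is Haar subject to the products already computed. A new product is therefore the image of the projection on the known vectors, plus a uniformly oriented vector in a subspace of bounded codimension. Up to an error of norm $o(\sqrt N)$, the second term is a multiple of a fresh standard Gaussian vector.

If a new vector is asymptotically a linear combination of known ones, we replace it by that combination and compute no new product. All maps are Lipschitz, so later vectors change by $o(\sqrt N)$. The Gram matrices then have nonsingular limits, and the projection coefficients converge.

We argue by induction, adding the hypothesis that the limits $\tilde h(s)$ are centered, jointly Gaussian and independent of $(x,G)$.

* Since $\tau(a_s)=0$, the variables $\tilde\theta,\tilde\rho(s)$ are orthogonal to all $\tilde h(s')$. As $\boldsymbol O$ preserves inner products, the same holds without tildes.
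* By (2), $h(t)$ is orthogonal to $\theta,\rho(1),\dots,\rho(t-1)$. Its projection thus involves only earlier $h(s)$. Hence $\tilde h(t)$ is a combination of earlier $\tilde h(s)$ and a fresh Gaussian.
* Likewise, $\tilde\rho(t)$ is orthogonal to $\tilde h(1),\dots,\tilde h(t)$. Hence $\rho(t)$ is a combination of $\theta,\rho(1),\dots,\rho(t-1)$ and a fresh Gaussian.

This closes the induction. Evaluating the left side of (3) in the eigenbasis gives its right side. ∎

## Appendix B. Derivation of Theorems 1 and 2

### B.1. Derivatives of the Fisher information

Knowing $\omega$ is equivalent to observing $\theta$ in Gaussian noise with signal-to-noise ratio $s=1/v-1/q$. Let $M_2,M_3$ be the central moments of $\theta$ given $(\omega,y)$. By [17], for $s>0$,
$$\frac{\mathrm d\chi}{\mathrm ds}=-\mathbb EM_2^2,\qquad \frac{\mathrm d^2\chi}{\mathrm ds^2}=\mathbb E[2M_2^3-M_3^2],$$
and $\chi$ is continuous at $s=0$. These formulas are applied conditionally on $y$. Averaging over $y$ is allowed because the moments of the estimation error have bounds that depend only on $s$ [17].

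With $Q=1/v-M_2/v^2$, the chain rule gives, for $0<v<q$,
$$J=\mathbb EQ,\qquad J'=-\mathbb EQ^2,\qquad J''=2\,\mathbb EQ^3+v^{-6}\,\mathbb EM_3^2.\tag{B.1}$$
Thus $J$ is nonincreasing, and $U'=\mathrm{Var}(Q)/J^2\ge0$ wherever $J>0$.

### B.2. Proof of Theorem 1

**Lower bound.** Let $V$ be the span of the $a_t$, and put $v_t=\mathrm{Var}(\theta\mid\rho(1),\dots,\rho(t))$. We may assume $v_V>0$. We show inductively that $v_t\ge\Psi_V(v_{t-1})\ge v_V$.

Put $v=v_{t-1}$ and $\omega=\mathbb E[\theta\mid\rho(1),\dots,\rho(t-1)]$. Let $\gamma=\beta\theta+h$ be any linear combination of $\gamma(1),\dots,\gamma(t)$, with $h$ the same combination of the $h(s)$. By Appendix A, $h$ is orthogonal to $\theta$ and $\omega$. Hence
$$\mathbb E[(\gamma-\beta\omega)(\theta-\omega)]=\beta v,\qquad \mathbb E(\gamma-\beta\omega)^2=\beta^2v+\mathbb Eh^2.$$
The variable $\gamma-\beta\omega$ is a function of $y,\rho(0),\dots,\rho(t-1)$. The conditional mean of $\theta-\omega$ given these has second moment $v^2J(v)$. Cauchy–Schwarz gives $\beta^2\le(\beta^2v+\mathbb Eh^2)J(v)$, that is,
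$$\mathbb Eh^2\ge\beta^2U(v).\tag{B.2}$$
If $J(v)=0$, this means $\beta=0$.

For each $x$, apply (B.2) to $\sum_{s\le t}c_sa_s(x)\gamma(s)$. Its coefficient $\beta$ equals $a(x)$, where $a=\sum_sc_s\beta_sa_s\in V$. By (3), every linear predictor of $\theta$ from $\rho(1),\dots,\rho(t)$ has error at least $W_V(U(v))$. The variables are jointly Gaussian, so $v_t\ge\Psi_V(v_{t-1})$.

The final error is therefore at least $\chi(v_T)\ge\chi(v_V)$. Without storage, use $v_t=\mathrm{Var}(\theta\mid\rho(t))$ and keep only $c_t$. Then $a$ lies on one of the $k$ lines.

**Attainment.** Continuous functions are dense in $H$. Replacing the generators of $V$ by close continuous ones increases $\Psi_V^t(q)$ arbitrarily little for fixed $t$. We may thus take them continuous.

Suppose the current linear predictor $\omega$ has error $v>0$, with $J(v)>0$; otherwise we stop. Put
$$\gamma=\omega+\frac{\mathbb E[\theta\mid\omega,y]-\omega}{vJ(v)}.$$
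Then $h=\gamma-\theta$ is orthogonal to $\omega$ and $\theta-\omega$, and $\mathbb Eh^2=U(v)$.

For a function of $(\omega,y)$, the second condition in (2) amounts to orthogonality to $\omega-\mathbb E[\omega|\theta]$, which $\gamma$ satisfies. Approximate $\gamma$ in $L^2$ by a Lipschitz function, and restore this orthogonality by subtracting a small multiple of $\omega$.

With storage, apply each of the $k$ matrices to the resulting vector. Without storage, apply the best one. By (3), the new linear predictor has error at most $\Psi_V(v)$ plus an arbitrarily small amount. Repeat finitely often, and output a Lipschitz approximation of $\mathbb E[\theta\mid\omega,y]$.

Finally, $v_V\ge v_H$ for every $V$, while $t$ steps of $\Psi_H$ can be approximated with $t$ lines. This gives the last assertion. ∎

### B.3. Proof of Theorem 2

Given $(\omega,y)$, the density of $\theta$ is a Gaussian density of variance $v$ times a log-concave function. The Brascamp–Lieb inequality [18] gives $M_2\le v$, so $Q\ge0$. By (B.1) and Cauchy–Schwarz,
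$$JJ''\ge2\,\mathbb EQ\,\mathbb EQ^3\ge2(\mathbb EQ^2)^2=2J'^2.$$
Since $v_H<q$, we have $J>0$ on $(0,q]$. Hence $U$ is concave. For additive noise, this is Toscani's argument [15].

Let $u=U(v_H)$. Since $W_H(u)=v_H$, comparison of (6) and (8) gives $a^u=(\lambda/\nu)A$. Using $a^u$ in (5), we obtain for $v\ge v_H$
$$v_H\le\Psi_V(v)\le v_H+\tau\big((a^u)^2\big)(U(v)-u)\le v_H+\tau\big((a^u)^2\big)U'(v_H)(v-v_H).$$
As $J(v_H)=\nu\lambda\chi$, we have $U'(v_H)=\nu^2\,\mathrm{Var}(m')/(\lambda\chi)^2$. The slope in the last expression is therefore $\mu_\rho$.

Finally, $U$ is concave and nonnegative, so $U'(v_H)\le u/v_H$. Also $u\,\tau((a^u)^2)=v_H-\tau(x(1-a^u)^2)<v_H$. Thus $\mu_\rho<1$. ∎

## Appendix C. Derivation of Theorem 3

Part (a) follows from Theorem 1, because $\dim H=n$.

For (b), rescale so that $q=1$. Since $\mathrm P$ has an atom at zero, $W_H$ is an increasing bijection from $[0,\infty]$ to $[0,1]$. Define
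$$M(v)=1-\frac{\chi(v)}v=\frac v{v+U(v)},\qquad M_c(v)=\frac v{v+W_H^{-1}(v)}=\tau\Big(\frac x{x+W_H^{-1}(v)}\Big).$$
Then $\Psi_H(v)<v$ exactly when $M(v)>M_c(v)$. Moreover, $M_c\le\alpha<1$, and $M_c(v)\to\alpha$ as $v\to0$. We construct a likelihood for which $M$ touches $M_c$ from above at $k+1$ points.

**The noise.** Choose a finitely supported variable $\zeta$, independent of $G$, with
$$\mathbb E\big[\mathbb E[G\mid G+\zeta]^2\big]<\alpha/2.$$
This is possible because the left side tends to zero for $\zeta$ uniform on an interval of growing length. By dominated convergence, a fine grid in a long interval also works.

Let $\ell_i=\delta^{2i+1}$ for $0\le i\le k$, with $\delta$ small. For $t\in[0,1]^{k+1}$, take independent $b_i\sim\mathrm{Bernoulli}(t_i)$ and independent copies $\zeta_i$ of $\zeta$. The label is
$$y=\Big(b_0,\dots,b_k,\ \theta+\sum_ib_i\ell_i\zeta_i\Big).$$
Its function $M_t(v)$ is multilinear in $t$ and continuous in $v$. For small $\delta$ it has the following two properties.

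*(i) If no $\ell_i$ with $t_i>0$ lies in $(\delta\sqrt v,\sqrt v/\delta)$, then $M_t(v)>\alpha$.*

The fine terms of the noise sum to $O(\delta\sqrt v)$. Given the $b_i$, the sum of the coarse terms lies in a known set with gaps at least $c\sqrt v/\delta$. Estimate this sum by the point nearest to the last coordinate of $y$ minus $\omega$, and subtract the estimate from that coordinate. The resulting estimate of $\theta$ has error $O(\delta\sqrt v)$ unless $|G|\ge c/(4\delta)$. Its error is always at most $\sqrt v\,(2|G|+O(\delta))$. Hence $\chi(v)/v\to0$ uniformly as $\delta\to0$.

*(ii) If $t_i=1$, then $M_t(\ell_i^2)<\alpha/2<M_c(\ell_i^2)$.*

Revealing the other $\zeta_j$ can only increase $M$, and it reduces the observation to $G+\zeta_i$.

**The touching points.** Let $I_i=[\delta^{4i+4},\delta^{4i}]$ and $F_i(t)=\min_{v\in I_i}(M_t(v)-M_c(v))$. The continuous function $F_i$ is positive on the face $t_i=0$, by (i), and negative on the face $t_i=1$, by (ii). The Poincaré–Miranda theorem [19] states that such functions have a common zero in the cube. Fix one.

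Then $M_t\ge M_c$ on $(0,1]$, where (i) covers the values below $I_k$. Equality holds at some $w_i\in I_i$ for each $i$. By (i), no $w_i$ is an endpoint, so the $w_i$ are distinct. Put $u_i=W_H^{-1}(w_i)\in(0,\infty)$.

**The obstruction.** A nontrivial combination of $a^{u_0},\dots,a^{u_k}$ is a nonzero rational function with at most $k+1$ zeros. The support of $\mathrm P$ has at least $k+2$ points, so these functions are linearly independent in $H$.

Consequently, there is $c'>0$ such that every subspace $V$ of dimension at most $k$ is at distance at least $c'$ from one of them. For that index, (6) gives
$$W_V(u_i)\ge w_i+u_ic'^2.$$

Finally, modify the likelihood so that, with probability $\eta$, it reveals $\theta$ together with a flag. Now $M=(1-\eta)M_t+\eta>M_c$ on $(0,1]$, so $\mathcal E_{\rm VAMP}=0$.

On the other hand, $U(w_i)\ge(1-\eta')u_i$, where $\eta'\to0$ with $\eta$. By (5), $W_V((1-\eta')u)\ge(1-\eta')W_V(u)$. For small $\eta$, every $V$ therefore has an index $i$ with $\Psi_V(w_i)>w_i$. By (7), $\mathcal E_k\ge\min_i\chi(w_i)$, which is positive because $M(w_i)<1$. ∎

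## Appendix D. Derivation of the upper bounds in Theorem 4

Erasures replace $J$ by $J/C$. Hence $U^{(C)}\ge CU$ and $\chi^{(C)}\ge\chi$. By Theorem 1, it suffices to find $V$ with $W_V(u)\le W_H(Cu)$ for all $u>0$.

Let $\mathcal T$ be the compression to $H$ of multiplication by $x$, and let $e=x-q\in H$. Rescale so that the spectrum of $\mathcal T$ lies in $[1,\kappa]$. Then
$$q-W_V(u)=\sup_{a\in V}\big[2\langle a,e\rangle-\langle a,(\mathcal T+u)a\rangle\big],\qquad q-W_H(Cu)=\langle e,(\mathcal T+Cu)^{-1}e\rangle.$$
We take $a=r(\mathcal T)e$, with $r$ in a fixed $k$-dimensional space or a fixed union of $k$ lines. By the spectral theorem, it suffices to find for every $u>0$ such an $r$ with
$$2r(x)-(x+u)r(x)^2\ge\frac1{x+Cu}\qquad(1\le x\le\kappa).\tag{D.1}$$
With $B=1-(x+u)r$, this is equivalent to
$$B(x)^2\le\frac{(C-1)u}{x+Cu}.\tag{D.2}$$

**(a)** Let $C=(\kappa+1)^2/(4\kappa)$, $s=2\kappa/(\kappa+1)$ and $r=s/((s+u)x)$. After clearing denominators, (D.1) becomes
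$$x^2-s\Big(2C+(C-1)\frac su\Big)x+Cs^2\le0.$$
Since $2Cs=\kappa+1$ and $Cs^2=\kappa$, the left side is at most $(x-1)(x-\kappa)\le0$.

**(b)** The case $k=1$ follows from (a). For $k\ge2$, put $C=1+\kappa^{1/k}$ and $\xi_j=(C-1)C^{j-1}$ for $1\le j<k$. Use the lines spanned by $1/x$ and by the $1/(x+\xi_j)$. Note that (D.1) holds whenever $x+u\le1/r\le x+Cu$.

* If $u\le\xi_1/C$, take $r=1/x$. Then (D.2) reads $u(x+Cu)\le(C-1)x^2$, which holds because $u\le1-1/C$ and $x\ge1$.
* If $\xi_j/C\le u\le\xi_j$, take $1/r=x+\xi_j$.
* If $u>\xi_{k-1}$, take $1/r=u(x+\xi_{k-1})/\xi_{k-1}$. This lies between $x+u$ and $x+Cu$, because $(C-1)\xi_{k-1}\ge\kappa$.

**(c)** We use the bound on Zolotarev numbers in [20]. For $b>1$ and $l\ge0$, there is a real rational function $R$ of degree at most $l$ with
$$\frac{\sup_{[1,b]}|R|}{\inf_{[-b,-1]}|R|}\le\min\big\{1,\,4e^{-\pi^2l/\ln(4b)}\big\}.$$
A Möbius map takes these intervals to $[1,\kappa]$ and $[-\infty,0]$ when $(b+1)^2/(4b)=\kappa$, and then $b\le4\kappa$. With $l=k-k_0$, we obtain a function $R$ such that
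$$\Big|\frac{R(x)}{R(-u)}\Big|\le Z:=\min\big\{1,\,4e^{-\pi^2l/\ln(16\kappa)}\big\}\qquad(1\le x\le\kappa,\ u>0).$$

By (b), $k_0$ lines provide, for each $u$, a function $r_0$ whose $B_0$ satisfies (D.2) with $C=3$. Put $\tilde R=R/R(-u)$, taken to be zero if $-u$ is a pole, and
$$r=\frac{1-\tilde R}{x+u}+r_0\tilde R.$$
All these functions have a common denominator independent of $u$, over which their numerators have degree less than $k$. They therefore lie in a space of dimension $k$. Moreover $B=B_0\tilde R$, so $B^2\le2Z^2u/(x+3u)$. This gives (D.2) with $C=1+2Z^2$.

**(d)** Fix $\delta\le1/8$. Use the lines spanned by $1/(x+\xi)$, where either $\xi=\sinh^2(j\delta)\le\kappa$ with $j\ge0$, or $\xi=\kappa/(j\delta)$ with $1\le j\le\lceil1/\delta\rceil$. There are $O(\delta^{-1}\ln\kappa)$ such lines.

For $u\le\kappa$, take the largest $\xi\le u$ of the first kind, and $r=1/(x+\xi)$. Then
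$$u-\xi\le2\delta\sqrt{u(1+u)}\le2\delta\sqrt{u(x+u)},\qquad x+\xi\ge(x+u)/2.$$
For $u>\kappa$, take $\xi$ of the second kind with $|\kappa/\xi-\kappa/u|\le\delta$, and $r=\xi/(u(x+\xi))$. Then $|B|\le\delta$.

In both cases $B^2\le16\delta^2u/(x+u)$, which implies (D.2) with $C=1/(1-16\delta^2)$. Choose $\delta$ proportional to $(\ln\kappa)/k$. ∎

## Appendix E. Derivation of the lower bounds in Theorem 4

### E.1. A likelihood with a step-shaped Fisher information

Let $q=1$, and let $\Theta$ be the standard normal distribution function. For $L,s>0$, consider the binary likelihood
$$p(1|\theta)=\eta+(1-\eta)1_{\theta>L},\qquad\eta=e^{-sL^2/2}.$$
Write $J_{L,s}$ for its function $J$.

**Lemma E.1.** *For $0<v\le1$ and $v\ne s$,*
$$\frac{J_{L,s}(v)}{L\,\Theta'(L)}\longrightarrow1_{v<s}\qquad(L\to\infty).$$
*For fixed $v$, the ratio is bounded uniformly in $s>0$ and $L\ge1$.*

*Proof.* Put $z=(L-\omega)/\sqrt v$. Given $\omega$, the label is $1$ with probability $\Theta(-z)+\eta\Theta(z)$. The Fisher information of a Bernoulli variable gives
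$$J_{L,s}(v)=\frac1v\,\mathbb E[\Theta'(z)F(z)],\qquad F(z)=\frac{(1-\eta)\Theta'(z)}{\Theta(z)\big(\Theta(-z)+\eta\Theta(z)\big)}.$$
The factor $\Theta'(z)/\sqrt v$ is the conditional density of $\theta$ at $L$. Bayes' formula therefore gives
$$J_{L,s}(v)=\frac{\Theta'(L)}{\sqrt v}\,\mathbb E\,F\big(\sqrt v\,L+\sqrt{1-v}\,G\big).$$

Fix $G$ and let $z$ now denote the last argument. Both $\Theta(-z)$ and $\Theta'(z)$ equal $e^{-vL^2/2+O(L)}$. If $v<s$, then $\eta$ is negligible, and Mills' ratio gives $F(z)/L\to\sqrt v$. If $v>s$, then $F(z)\to0$. Since $F(z)\le\mathrm{const}\,(1+|z|)$ for all $\eta$, dominated convergence gives both claims. ∎

If $s$ is random and is included in the label, then $J$ is the average of the $J_{L,s}$. This lets us prescribe the limiting shape of $J$.

### E.2. Reduction to a finite-dimensional problem

Fix points $x_0,\dots,x_m\in[1,\kappa']$ and positive weights $\sigma_i$ with sum one. For $V\subset\mathbb R^{m+1}$, put
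$$\overline W_V(u)=\inf_{a\in V}\sum_i\sigma_i\Big[(1-a_i)^2+\frac{ua_i^2}{x_i}\Big],\qquad\overline W(u)=\sum_i\frac{\sigma_iu}{x_i+u}.$$
We say that $V$ *serves $u$ at cost $C$* if $\overline W_V(u)\le\overline W(Cu)$.

**Lemma E.2.** *Suppose that no subspace of dimension at most $k$ serves every $u>0$ at cost $C'$. Then $C_k(\kappa)\ge C'$ for all $\kappa>\kappa'$. The same holds for unions of at most $k$ lines and $C_k^\circ$.*

*Proof.* The family of sets $V$ is compact, and $\overline W_V(u)$ is continuous in $V$. So there is a finite set $\mathcal U$ such that every $V$ fails to serve some $u\in\mathcal U$. Put $w_u=\overline W(C'u)$.

Fix $1\le C<C''<C'$, and choose $v_0,v_1$ with
$$0<v_0<\min_{\mathcal U}w_u\le\max_{\mathcal U}w_u<v_1<1.$$
Let $\overline U(v)=\overline W^{-1}(v)/C''$ on $[v_0,v_1]$, extended by constants on both sides.

*The likelihood.* Choose a random $s\in[v_0,v_1]\cup\{2\}$ with $\Pr(s>v)=\overline U(v_0)/\overline U(v)$ for $v\le1$. It has no atoms in $[0,1]$. The label consists of $s$ and the bit of Lemma E.1. Put $\epsilon=\overline U(v_0)L\Theta'(L)$. As $L\to\infty$, the lemma gives, for $0<v\le1$,
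$$\epsilon U(v)\to\overline U(v),\qquad\epsilon U^{(C)}(v)\to C\,\overline U(v),\qquad\chi(v)\to v.\tag{E.1}$$

*The spectrum.* Let $\mathrm P$ have mass $\epsilon\sigma_i/x_i$ at $x_i/\epsilon$, and its remaining mass at zero. Then $q=1$, and (9) gives $\kappa(\mathrm P)\le\kappa'/(1-\epsilon)\le\kappa$ for large $L$. Identify $a\in H$ with its values at the nonzero atoms. Then
$$W_V(u/\epsilon)\ge\overline W_V(u),\qquad W_H(u/\epsilon)\to\overline W(u).\tag{E.2}$$
The inequality follows by dropping the atom at zero from (5). For the limit, take $a_i=x_i/(x_i+u)$. The trace condition gives $a(0)=O(\epsilon)$, so that atom contributes $O(\epsilon)$.

*VAMP with erasures.* By (E.1) and (E.2), its map converges to $v\mapsto\overline W(C\,\overline U(v))$. The convergence is uniform on $[v_0,1]$, since the maps are monotone and the limit is continuous. The limit is strictly below $v$ on this interval, because $C<C''$. Hence $\mathcal E_{\rm VAMP}(\mathrm P,p^{(C)})\le v_0$ for large $L$.

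*Iterations with $k$ matrices.* For large $L$ and all $u\in\mathcal U$, we have $\epsilon U(w_u)>u$, since the limit is $C'u/C''$. Given $V$, choose $u\in\mathcal U$ that it does not serve. Then
$$\Psi_V(w_u)\ge\overline W_V(u)>w_u.$$
By (7) and Theorem 1, the error is at least $\min_{\mathcal U}\chi(w_u)$, which exceeds $v_0$ for large $L$. Since $C<C'$ was arbitrary, the lemma follows. ∎

The bounds in Theorem 4 are continuous in $\kappa$, so we may write $\kappa$ for $\kappa'$ below. Completing the square shows that $V$ serves $u$ at cost $C$ exactly when some $a\in V$ satisfies
$$\sum_i\sigma_i\frac{x_i+u}{x_i}\Delta_i^2\le\sum_i\sigma_i\Big(\frac{x_i}{x_i+u}-\frac{x_i}{x_i+Cu}\Big),\qquad\Delta_i=a_i-\frac{x_i}{x_i+u}.\tag{E.3}$$
This condition does not depend on the normalization of $\sigma$. For a line, we also have
$$1-\overline W_{\mathbb Ra}(u)=\frac{(\sum_i\sigma_ia_i)^2}{\sum_i\sigma_ia_i^2+u\sum_i\sigma_ia_i^2/x_i}.\tag{E.4}$$

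### E.3. Part (a) and Corollary 5

Take equal weights at $1$ and $\kappa$. If $a$ is not constant, then $\overline W_{\mathbb Ra}(0)>0$, so its line fails for small $u$. If $a$ is constant, (E.4) gives
$$\lim_{u\to\infty}\frac{1-\overline W(Cu)}{1-\overline W_{\mathbb Ra}(u)}=\frac1C\Big(\sum_i\sigma_ix_i\Big)\Big(\sum_i\frac{\sigma_i}{x_i}\Big)=\frac{(\kappa+1)^2}{4\kappa C}.$$
This line therefore fails for all large $u$ when $C<(\kappa+1)^2/(4\kappa)$. Lemma E.2 proves (a).

For Corollary 5, use this construction with a cost $C'>1$. Include in $\mathcal U$ a value $u$ so large that $w_u>1-\eta/2$ and the constant line fails at $u$. Nearby lines then fail there too.

We have $v_H\le v_0$, so $\epsilon U(v_H)\le\overline U(v_0)+o(1)$. On the nonzero atoms, the function (8) is proportional to
$$\frac{x_i}{x_i+\epsilon U(v_H)}-O(\epsilon).$$
This is arbitrarily close to a constant if $v_0\le\eta$ is small and $L$ is large. By (7) and the lower bound in B.2, the error with this matrix is at least $\chi(w_u)\ge1-\eta$.

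### E.4. Part (b)

Put $b=\kappa^{1/k}$, $x_i=b^i$ and $\sigma_i=4^i$ for $0\le i\le k$. Suppose $1\le C\le10^{-4}b$, and let $\varepsilon=\sqrt{C/b}\le0.01$. Assume that a subspace $V$ of dimension at most $k$ serves all $u_j=x_j/\sqrt{bC}$, $0\le j\le k$. We have
$$\frac{x_i}{u_j}=\varepsilon b^{i-j+1}\quad(i<j),\qquad\frac{Cu_j}{x_i}=\varepsilon b^{j-i}\quad(i\ge j).$$
The right side of (E.3) at $u_j$ is thus at most $2\varepsilon4^j$. It follows that
$$\Delta_i^2\le2\varepsilon\,4^{j-i}\quad(i\ge j),\qquad\Delta_i^2\le8\varepsilon^2(4/b)^{j-i-1}\quad(i<j).$$
The vector $(x_i/(x_i+u_j))_i$ is within $3\varepsilon$ of $(1_{i\ge j})_i$ in $\ell^1$. So $V$ contains a vector within $2\sqrt{2\varepsilon}+6\varepsilon<1/2$ of $(1_{i\ge j})_i$.

Choose $z\perp V$ with $\|z\|_\infty=1$. Then $|\sum_{i\ge j}z_i|<1/2$ for all $j$. Taking differences gives $|z_j|<1$ for all $j$, a contradiction. Lemma E.2 proves (b).

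### E.5. Part (c)

Put $h=(\ln\kappa)/k$, $x_i=e^{ih}$ and $\sigma_i=x_i^{-1/2}$ for $0\le i\le k$. The matrix
$$S_{ij}=\frac{\sqrt{x_ix_j}}{x_i+x_j}=\frac1{2\cosh((i-j)h/2)}$$
is Toeplitz. By Poisson summation, its symbol is
$$\hat S(\xi)=\sum_{l\in\mathbb Z}\frac{\cos(l\xi)}{2\cosh(lh/2)}=\frac\pi h\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\xi+2\pi l)}h.$$
We have $\operatorname{sech}(s+t)+\operatorname{sech}(s-t)\ge2\operatorname{sech}s\operatorname{sech}t$. Pairing $l$ with $-l$ gives $\hat S(\xi)\ge e^{-\pi^2/h}\hat S(0)$ for $|\xi|\le\pi$. All eigenvalues of $S$ obey the same lower bound.

Suppose a subspace $V$ of dimension at most $k$ serves every $u=x_j$ at cost $C$. Choose a unit vector $z$ with $\sum_iz_ia_i/\sqrt{x_i}=0$ on $V$. At $u=x_j$, the right side of (E.3) is at most
$$\frac{C-1}{\sqrt{x_j}}\sum_iS_{ij}\frac{x_j}{x_i+x_j}\le\frac{(C-1)\hat S(0)}{2\sqrt{x_j}}.$$
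For the last step, extend the sum to $i\in\mathbb Z$ and pair $i-j$ with $j-i$.

Also $(Sz)_j=-\sqrt{x_j}\sum_iz_i\Delta_i/\sqrt{x_i}$. Cauchy–Schwarz and (E.3) now give
$$(Sz)_j^2\le\frac{(C-1)\hat S(0)}2\sum_iS_{ij}z_i^2.$$
Summing over $j$ yields $e^{-2\pi^2/h}\hat S(0)^2\le(C-1)\hat S(0)^2/2$. Hence $C-1\ge2e^{-2\pi^2/h}$, and Lemma E.2 proves (c).

### E.6. Part (d)

Let the $x_i$ form a geometric progression from $1$ to $\kappa$ with ratio in $[e,e^2]$, and let $\sigma_i\propto x_i^{-1/2}$. Put $X=1/(1-\overline W)$. Differentiation gives
$$-\frac{u^2X''(u)}{X(u)}=2\,\mathrm{Var}\Big(\frac u{x_i+u}\Big),$$
where $i$ has probability proportional to $\operatorname{sech}(\tfrac12\ln(x_i/u))$.

For $u\in[1,\kappa]$, consider two consecutive atoms that enclose $u$. Their probabilities, and the difference between their values of $u/(x_i+u)$, are bounded below by absolute constants. Thus $X$ is concave, with $-u^2X''\ge cX$ on $[1,\kappa]$. Also, $X$ is increasing and $X(Cu)\le CX(u)$ for $C\ge1$.

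Discard lines with $\sum_i\sigma_ia_i=0$, which serve no $u$. By (E.4), every other line defines an affine function $Y=1/(1-\overline W_{\mathbb Ra})\ge X$. The line can serve $u$ only if $Y(u)\le CX(u)$, and this condition defines an interval.

If $k$ lines serve all of $[1,\kappa]$, one of these intervals contains some $[u,e^hu]\subset[1,\kappa]$, where $h=(\ln\kappa)/k\le1$. On this interval $X$ varies by at most a factor $e$. At its midpoint $\bar u$, the curvature bound gives
$$X(\bar u)\le Y(\bar u)\le C\,\frac{X(u)+X(e^hu)}2\le C(1-c_1h^2)X(\bar u).$$
Hence $C-1\ge c_1h^2$, and Lemma E.2 proves (d). ∎

## References

[1] B. Çakmak and M. Opper, Analysis of Bayesian inference algorithms by the dynamical functional approach, arXiv:2001.04918 (2020).

[2] M. Opper and O. Winther, Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling, *Phys. Rev. E* 64 (2001).

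[3] J. Ma and L. Ping, Orthogonal AMP, *IEEE Access* 5 (2017).

[4] S. Rangan, P. Schniter and A. K. Fletcher, Vector approximate message passing, *IEEE Trans. Inf. Theory* 65 (2019).

[5] K. Takeuchi, Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements, *IEEE Trans. Inf. Theory* 66 (2020).

[6] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing, arXiv:2602.09240 (2026).

[7] K. Takeuchi, On the convergence of orthogonal/vector AMP: long-memory message-passing strategy, arXiv:2111.05522 (2021).

[8] L. Liu, S. Huang and B. M. Kurkoski, Sufficient statistic memory approximate message passing, arXiv:2206.11674 (2022).

[9] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, arXiv:2002.12903 (2020).

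[10] R. Dudeja, S. Liu and J. Ma, Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise, arXiv:2405.18081 (2024).

[11] L. Liu, S. Huang and B. M. Kurkoski, Memory AMP, *IEEE Trans. Inf. Theory* 68 (2022).

[12] A. Ashikhmin, G. Kramer and S. ten Brink, Extrinsic information transfer functions: model and erasure channel properties, *IEEE Trans. Inf. Theory* 50 (2004).

[13] Y. Wu and S. Verdú, MMSE dimension, *IEEE Trans. Inf. Theory* 57 (2011).

[14] G. Reeves, J. Xu and I. Zadik, All-or-nothing phenomena: from single-letter to high dimensions, *Proc. IEEE CAMSAP* (2019).

[15] G. Toscani, A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI, *Physica A* 432 (2015).

[16] V. Druskin, L. Knizhnerman and M. Zaslavsky, Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts, *SIAM J. Sci. Comput.* 31 (2009).

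[17] D. Guo, Y. Wu, S. Shamai and S. Verdú, Estimation in Gaussian noise: properties of the minimum mean-square error, *IEEE Trans. Inf. Theory* 57 (2011).

[18] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).

[19] W. Kulpa, The Poincaré–Miranda theorem, *Amer. Math. Monthly* 104 (1997).

[20] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).
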